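# Optimal Regret for Infinitely Many-Armed Bandits with Deterministic Rewards and an Unknown Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with infinitely many arms, whose deterministic values are drawn from an unknown distribution with unknown maximum. David and Shimkin attained the optimal order of regret with an algorithm that must be given a bound on the tail of this distribution, and asked whether this input can be dispensed with. We attain their bound without it, under a regularity condition whose exponent we show to be sharp. For distributions with increasing hazard rate we also remove their growth assumption. For power-law tails, we give an algorithm whose regret is asymptotically less than twice that of the best algorithm that knows the whole distribution, and we prove that the factor 2 cannot be lowered. The first result extends, with the same order of regret, to an unknown horizon and to non-retainable arms.

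**Keywords:** Many-armed bandits · Regret minimization · Adaptive stopping

## 1 Introduction

An agent has access to an unlimited pool of arms, whose values are independent draws from a common distribution. At each of $n$ steps it either samples a new arm or returns to an old one, and collects the value of that arm. Regret is measured against the maximal value $\mu^*$ in the pool. Since $\mu^*$ is unknown, the agent never observes its own regret, and must decide when to stop exploring without knowing how much is left to gain.

This model was studied by David and Shimkin [5,6]. In [5] they proved a lower bound and matched it up to logarithmic factors, including in cases where the form of the tail is unknown. The main theorem of [6] removes the logarithms. Its algorithm receives an upper bound $D$ on the tail function, assumed to satisfy a growth condition, and has regret $O(1/\epsilon^*(n))$, where $\epsilon^*(n)$ solves $nD(\epsilon)=1/\epsilon$. Relaxing the need to know $D$ is the open problem with which [6] concludes.

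We give three algorithms, none of which receives information about the distribution.

1. The first has regret $O(1/\epsilon^*(n))$ simultaneously for every $D$ allowed in [6] (Theorem 2). Knowledge of $D$ is replaced by a regularity condition with an exponent $\theta<1$. At $\theta=1$ no algorithm has this guarantee (Theorem 3).
2. The second has regret at most $10/\epsilon_0^*(n)$ for all $n\ge2$ and all distributions with increasing hazard rate, where $\epsilon_0^*$ is computed from the true tail (Theorem 4). No growth condition is needed.
3. For power-law tails, the third has regret asymptotically below twice the optimal regret under full knowledge of the distribution (Theorem 5). The constant 2 is optimal over this class, even among algorithms that are given the exact tail function (Theorem 6). For a predetermined sample size, as used in [6], this ratio is unbounded over the class.

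For stochastic rewards, algorithms that use knowledge of the tail appear in [1,2,4,16]. Closest to our work is that of Chan and Hu [4], who also analyze an idealized rule that needs no such knowledge. It stops when the best arm is within a multiple of $N/n$ of $\mu^*$, where $N$ is the number of arms sampled, and so it requires $\mu^*$. We replace this distance by spacings between the best observed values, a classical device in endpoint estimation [15]. Carpentier and Valko [3] estimate the tail exponent from a pilot sample in the simple-regret problem. De Heide et al. [7] show, for stochastic rewards, that cumulative regret cannot adapt to an unknown proportion of optimal arms.

The model is also related to search with a sampling cost, solved for known distributions by a reservation value [13,17]. Unknown distributions within a parametric family are treated in [11,12], and rank-based stopping without recall in [10].

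Section 2 sets up the model and the benchmark. Section 3 contains the three main results, Section 4 treats an unknown horizon and non-retainable arms, and Section 5 concludes.

## 2 Model Formulation and Lower Bound

Arm values are independent copies of a non-constant random variable $\boldsymbol\mu\in[0,1]$, with distribution $F$ and maximal value $\mu^*$. Algorithms may be randomized.

**Definition 1.** *If $r(t)$ is the value of the arm chosen at time $t$, then*
$$regret(n)=E\sum_{t=1}^n(\mu^*-r(t)).$$
*We write $R^*(n)$ for the infimum of the regret over algorithms that know $F$, and hence $\mu^*$.*

We use the following notation.

- The *gap* $X=\mu^*-\boldsymbol\mu$ has distribution function $G$ and mean $m>0$.
- The *tail function* is $D_0(u)=\inf\{x\ge0:G(x)\ge u\}$, for $0<u\le1$. It is non-decreasing and left-continuous.
- The $i$-th sampled arm has gap $X_i=D_0(U_i)$, with $U_i$ independent and uniform on $(0,1)$. Increasing order statistics are denoted $U_{k:N}$ and $X_{k:N}$.
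- $V_N(k)=\mu^*-X_{k:N}$ is the $k$-th best of the first $N$ values, and $S_N=V_N(1)-V_N(2)$.
- For a finite non-decreasing $D\ge D_0$, let $\epsilon^*(n)=\sup\{\epsilon\in(0,1]:nD(\epsilon)\le1/\epsilon\}$. For $D=D_0$ we write $\epsilon_0^*(n)$.

Let $\tau$ be the number of arms that an algorithm samples. Wald's identity gives
$$regret(n)\ge mE\tau+E[(n-\tau)X_{1:\tau}].\tag{1}$$
Conversely, suppose an algorithm samples up to a stopping time $\tau$ and then keeps the best arm. Then
$$regret(n)\le mE\tau+nEX_{1:\tau}.\tag{2}$$
In (2) we allow $\tau>n$, in which case play is cut off at time $n$.

The benchmark is determined by a finite-horizon form of the reservation-value argument [13,17]. An asymptotic version for stochastic rewards appears in [4].

**Theorem 1.** *Let $z_n\in(0,m)$ be the unique solution of $nE(z-X)^+=m-z$. Then $z_n\to0$, and*
$$\frac{m-z_n}{\epsilon_0^*(n)}\le nz_n\le R^*(n)\le\frac{m}{m-z_n}\,nz_n .$$

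**Proof:** The function $E(z-X)^+$ is continuous, non-decreasing, zero at $0$ and positive for $z>0$. This gives existence, uniqueness and $z_n\to0$. Write $z=z_n$. Since $\min(X_{1:\tau},z)\ge z-\sum_{i\le\tau}(z-X_i)^+$, inequality (1) and Wald's identity give
$$regret(n)\ge(m-z)E\tau+nE\min(X_{1:\tau},z)\ge nz .$$

Next, $G(z)\ge E(z-X)^+/z=(m-z)/(nz)=:\epsilon$. By (2), stopping at the first gap that is at most $z$ has regret at most
$$\frac m{G(z)}+nE[X\mid X\le z]=nz+\frac z{G(z)}\le\frac{m}{m-z}\,nz .$$
Finally, $D_0(\epsilon)\le z$, so $n\epsilon D_0(\epsilon)\le1$ and $\epsilon\le\epsilon_0^*(n)$. This is the first inequality. □

The growth condition of [6] is the following.

**Assumption 1.** *There are $M>1$ and $1\le\alpha<e$ such that $D(\epsilon)\le MD(\epsilon_0)\alpha^{\epsilon/\epsilon_0}$ whenever $0<\epsilon_0\le\epsilon\le1$.*

Put $L=M\alpha^2$, $d=\lceil\log_2L\rceil$ and $B=1/\epsilon^*(n)$. Increasing the argument of $D$ by a factor of at most 2 multiplies $D$ by at most $L$. Hence $D(u)\le L(u/\epsilon)^dD(\epsilon)$ for $u\ge\epsilon$. Letting $\epsilon\uparrow\epsilon^*(n)$, we obtain
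$$nD_0(u)\le LB\max(1,Bu)^d,\qquad 0<u\le1.\tag{3}$$
In particular $nm\le LB^{d+1}$. So $B$ grows at least polynomially in $n$, and additive powers of $\ln n$ are of lower order.

In place of knowledge of $D$ we use a condition that bounds the gain available above a quantile by the spread just below it. It plays the role of the self-similarity conditions of adaptive inference [9].

**Assumption 2.** *There are $K\ge2$ and $\theta\ge0$ such that, for $0<v\le u\le1/K$,*
$$D_0(u)-D_0(v)\le K(u/v)^\theta\,\bigl(D_0(Ku)-D_0(u)\bigr).$$

*Example 1.* Suppose $G(x)=\Theta(x^\beta)$ as $x\to0$, as in [6,16]. Atoms are allowed. Then $D_0(u)=\Theta(u^{1/\beta})$, and a multiple of $u^{1/\beta}$ is an upper bound satisfying Assumption 1. For large $K$ we have $D_0(Ku)\ge2D_0(u)$ for all $u\le1/K$, so Assumption 2 holds with $\theta=0$.

## 3 Adaptive Sample Size

In this section the horizon is known and arms are retainable.

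### 3.1 Unknown Tail Bound

The first algorithm doubles its sample until the best values are close together. The weights decay faster than every power but slower than every exponential, so that neither $L$ nor $K$ needs to be known.

> **Algorithm 1. Weighted Spacings**
> 1. **Input:** the horizon $n\ge2$. Sample $N=N_0=\lceil\ln^2n\rceil+2$ arms.
> 2. Compute $T_N=\max_{k\le N}e^{-\sqrt k}\,(V_N(1)-V_N(k))$.
> 3. If $nT_N>N$, sample $N$ more arms, double $N$, and return to step 2.
> 4. Otherwise, pull the best arm until time $n$.

**Theorem 2.** *Let $F$ satisfy Assumption 2 with $\theta<1$. For every $D\ge D_0$ satisfying Assumption 1 and every $n\ge2$, Algorithm 1 has*
$$regret(n)\le\frac{C}{\epsilon^*(n)}+\ln^2n,$$
*where $C$ depends only on $M,\alpha,K,\theta$.*

*Example 1 (continued).* The regret is $O(n^{\beta/(1+\beta)})$ for every $\beta>0$, which is the optimal order by Theorem 1.

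**Proof of Theorem 2:** The constant $C$ may change from line to line. Let $\tau\in\mathcal N=\{2^jN_0:j\ge0\}$ be the final sample size. We bound the two terms of (2).

*Sample size.* For $N\ge B$, (3) gives
$$nT_N\le LB\sum_{k\le N}e^{-\sqrt k}(1+NU_{k:N})^d .$$
The moments of the beta distribution give $\|NU_{k:N}\|_r\le k+r$ for integers $r\ge1$. By Minkowski's inequality the sum above has fourth moment at most $C$. Hence
$$P(\tau>N)\le C(B/N)^4\qquad(N\in\mathcal N,\ N\ge B),\tag{4}$$
and
$$E\tau=N_0+\sum_{N\in\mathcal N}NP(\tau>N)\le N_0+CB.\tag{5}$$

*Final gap.* We show that
$$nEX_{1:\tau}\le CB.\tag{6}$$
The event $\{\tau>B\}$ contributes at most $nEX_{1:\lceil B\rceil}\le CB$, by (3).

Let $\mathcal A$ be the event that one of $U_1,\dots,U_{N_0}$ is at most $1/(2K)$ and one is at least $1/2$. Its complement contributes at most $2ne^{-N_0/(2K)}\le2e^{K/2}$.

Now fix $N\in\mathcal N$ with $N\le B$, and put $u=U_{1:N}$ and $\kappa=1+\#\{i\le N:U_i<Ku\}$. On $\mathcal A\cap\{\tau=N\}$ we have $\kappa\le N$ and $U_{\kappa:N}\ge Ku$, so
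$$D_0(Ku)-D_0(u)\le e^{\sqrt\kappa}\,T_N\le e^{\sqrt\kappa}N/n .$$
Left-continuity gives $nD_0(1/B)\le B$. Applying Assumption 2 with $v=1/B$ when $u>1/B$, we find that on this event
$$nX_{1:N}\le B+KB\,(N/B)^{1-\theta}Z_N,\qquad Z_N=(Nu)^\theta e^{\sqrt\kappa}\,\mathbf 1\{u\le1/(2K)\}.$$

Given $u\le1/(2K)$, the variable $\kappa-2$ is binomial with mean at most $2KNu$. Take $s=\ln(1+1/(4K))$ and use $\sqrt\kappa\le s\kappa+1/(4s)$. This gives $E[e^{\sqrt\kappa}\mid u]\le Ce^{Nu/2}$. As $P(Nu>x)\le e^{-x}$, it follows that $EZ_N\le C$. The event $\mathcal A\cap\{\tau\le B\}$ therefore contributes at most
$$B+CB\sum_{N\in\mathcal N,\,N\le B}(N/B)^{1-\theta}\le CB .$$
This proves (6), and the theorem follows from (2) and (5). □

The last sum is bounded only because $\theta<1$. The next result shows that this restriction cannot be removed by any algorithm, even when $D$ is known to be linear. The proof uses disjoint events at many scales, in the manner of Farrell [8].

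**Theorem 3.** *For every sufficiently large $n$ and every algorithm, there are a distribution satisfying Assumption 2 with $K=4$, $\theta=1$, and a linear $D\ge D_0$ with $1/\epsilon^*(n)\ge\sqrt n$, such that*
$$regret(n)>\frac{\sqrt{\ln\ln n}}{32\,\epsilon^*(n)} .$$

Every linear $D$ satisfies Assumption 1 with $M=\alpha=2$.

**Proof:** Let $A=\frac14\ln\ln n\ge2$, $y_0=0$, and $y_l=\frac12+A2^l/n$ for $l\ge1$. Put $l(u)=\lfloor\log_2(1/u)\rfloor$. For each $j$ with $\sqrt n\le2^j\le n/(2A)$, let $F_j$ be the law of $y_{\min(l(U),j)}$. It has $m\ge1/4$ and $D_0(u)=y_j-y_{\min(l(u),j)}$.

To check Assumption 2, let $v\le u\le1/4$. If $l(u)\ge j$, its left side is zero. Otherwise $D_0(u)-D_0(v)\le A/(nv)$, while $D_0(4u)-D_0(u)\ge A2^{l(u)-1}/n\ge A/(4nu)$, as required.

The function $D_0$ vanishes on $(0,2^{-j}]$, is at most $A2^j/n$ on $(0,1/2]$, and is at most 1 everywhere. So $D(u)=A4^ju/n$ is an upper bound, and $1/\epsilon^*(n)=\sqrt A\,2^j$.

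Suppose the claim fails, so that the regret under each $F_j$ is at most $A2^j/16$. Under $F_j$ we then have three estimates.

- By (1), $P_j(\tau>A2^j)\le1/4$.
- If $y_j$ is never sampled, the gaps incurred sum to at least $A2^{j-1}$. So this event has probability at most $1/8$.
- With probability at least $3/4$, at most $4A$ of the first $\lfloor A2^j\rfloor$ arms have value $y_j$.

Let $\mathcal E_j$ be the event that the best sampled value is $y_j$ and at most $4A$ sampled arms have this value. The estimates give $P_j(\mathcal E_j)\ge3/8$.

Let $J$ be the largest admissible index. For $j<J$, passing from $F_j$ to $F_J$ halves the mass of $y_j$ and preserves the masses of lower values. Hence
$$P_J(\mathcal E_j)\ge\tfrac38\,2^{-4A}=\tfrac38(\ln n)^{-\ln2}.$$
The events $\mathcal E_j$ are disjoint, and there are $(\frac12+o(1))\log_2n$ of them. For large $n$ their probabilities sum to more than 1, a contradiction. □

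### 3.2 Increasing Hazard Rate

The distribution $F$ has *increasing hazard rate* if $G$ is log-concave. For such distributions the two best values suffice, and Assumption 1 can be dropped.

> **Algorithm 2. Top Spacing**
> 1. **Input:** the horizon $n\ge2$.
> 2. Sample arms until the first $N\ge2$ with $S_N\le N/n$.
> 3. Pull the best arm until time $n$.

**Theorem 4.** *If $F$ has increasing hazard rate, then for every $n\ge2$ Algorithm 2 has*
$$regret(n)\le\frac{10}{\epsilon_0^*(n)} .$$

*Example 2.* Let $G(x)=1/\ln(1/x)$ on $(0,1/e]$, so that $D_0(u)=e^{-1/u}$. This is the example used in [6] to argue that Assumption 1 is needed, and Lemma 1 there asserts that the regret is $\Omega(\ln^2n)$. However, $G$ is log-concave and $\epsilon_0^*(n)\ge1/\ln n$ for $n\ge3$, so Algorithm 2 has regret at most $10\ln n$. The proof of that lemma considers only predetermined sample sizes, and its conclusion fails for adaptive ones.

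We need a lemma that replaces the stopping time by expectations at fixed times.

**Lemma 1.** *Let $h_N$ be non-decreasing and unbounded, let $N_1\ge2$, and let $\tau=\min\{N\ge N_1:S_N\le h_N\}$. For every $F$ and every measurable $f\ge0$,*
$$Ef(U_{1:\tau})\le\sum_{N\ge N_1}E\bigl[U_{1:N}\,f(U_{1:N})\,\mathbf 1\{S_N\le h_N\}\bigr].$$

**Proof:** Let $\nu$ be the first $N\ge\tau$ with $U_{N+1}<U_{1:N}$. It is almost surely finite. Between $\tau$ and $\nu$ the best value is unchanged and the second best can only rise, so $S_\nu\le S_\tau\le h_\nu$. Thus
$$f(U_{1:\tau})\le\sum_{N\ge N_1}f(U_{1:N})\,\mathbf 1\{S_N\le h_N,\ U_{N+1}<U_{1:N}\}.$$
Take expectations, conditioning the $N$-th term on $U_1,\dots,U_N$. □

**Proof of Theorem 4:** Let $\epsilon=\epsilon_0^*(n)$, so that $nD_0(\epsilon)\le1/\epsilon$. The stopping condition holds once $N\ge1/\epsilon$ and two of the $U_i$ are at most $\epsilon$. Hence $E\tau\le3/\epsilon$. With $f(u)=(D_0(u)-D_0(\epsilon))^+$, it remains by (2) to prove $nEf(U_{1:\tau})\le6/\epsilon$.

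Log-concavity of $G$ makes $s\mapsto D_0(e^s)$ convex. So if $f(u)>0$ and $w>u$, then
$$D_0(w)-D_0(u)\ge f(u)\,\frac{\ln(w/u)}{\ln(u/\epsilon)} .$$
When $(U_{1:N},U_{2:N})=(u,w)$, the condition $S_N\le N/n$ therefore forces $N\ge q(u)\ln(w/u)$, where $q(u)=nf(u)/\ln(u/\epsilon)$.

This pair has density $N(N-1)(1-w)^{N-2}$ on $0<u<w<1$. Let $J_w$ be the time of the third success in trials with success probability $w$. For $x\ge0$ and $w\ge u$,
$$\sum_{N\ge\max(2,x)}N(N-1)(1-w)^{N-2}=\frac2{w^3}P(J_w-1\ge x)\le\frac{2}{u^2w}P(J_u\ge x).$$
Take $x=q(u)\ln(w/u)$ and integrate over $w$. The result is at most $2EJ_u/(u^2q(u))=6/(u^3q(u))$. By Lemma 1,
$$nEf(U_{1:\tau})\le n\int_{\{f>0\}}\frac{6f(u)}{u^2q(u)}\,du\le6\int_\epsilon^\infty\frac{\ln(u/\epsilon)}{u^2}\,du=\frac6\epsilon .\qquad\square$$

### 3.3 The Optimal Constant

We now compare with $R^*(n)$ itself. We say that $F$ has a *power-law tail* if $G(x)\sim(x/c)^\beta$ as $x\to0$, for some $c,\beta>0$. Equivalently, $D_0(u)\sim cu^\gamma$ with $\gamma=1/\beta$.

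We first describe two stopping rules that use $(\gamma,c,m)$ but not $\mu^*$. Each has constants $a,b$ and a time scale
$$H=\Bigl(\frac{\gamma bcn}{am}\Bigr)^{1/(1+\gamma)}.$$

*Rule I.* Set $a=1$ and $b=\Gamma(1+\gamma)$. Sample $\lceil H\rceil$ arms.

*Rule II* (for $\gamma>3/2$). Let $\Phi(x,y)=\Gamma(1+x)\Gamma(1+y)/\Gamma(1+x+y)$, and set
$$\lambda=\tfrac32\beta,\qquad p=\frac{\gamma\lambda}{1-\lambda},\qquad a_0=\Gamma(3-\lambda)\,\Phi(\beta,(1-\lambda)\beta),$$
$$t_0=\frac{\beta a_0}{1000},\qquad a=a_0+t_0,\qquad b=\tfrac23\beta\,\Gamma(\tfrac92)\,\Phi(2\beta,\lambda).$$
Stop at the first $N\ge N_1=\max(2,\lceil t_0H\rceil)$ with $S_N\le h_N=cH^{-\gamma}(N/H)^p$.

The parameters are estimated from ratios of spacings, as in [14]. A *pilot of order $\ell$* samples $\ell^3$ fresh arms. With $V(k)$ the $k$-th best of their values, $\Delta_1=V(1)-V(\ell)$ and $\Delta_2=V(1)-V(\ell^2)$, it returns
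$$\hat\gamma=\frac{\ln(\Delta_2/\Delta_1)}{\ln\ell},\qquad\hat c=\frac{\Delta_2^2}{\Delta_1},\qquad\hat m=V(1)-\text{(sample mean)}.$$

> **Algorithm 3. Calibrated Spacing**
> 1. **Input:** the horizon $n\ge2$. Run a pilot of order $\ell_1=\lceil\ln^2n\rceil+1$.
> 2. Using its $\hat\gamma$, run a pilot of order $\ell_2=\max(\ell_1,\lceil n^{1/(6+6\hat\gamma)}\rceil)$.
> 3. With the second pilot's estimates, and on fresh arms, run Rule I if $\hat\gamma\le12/5$ and Rule II otherwise.
> 4. Pull the best arm until time $n$. If any estimate is undefined or non-positive, go directly to this step.

**Theorem 5.** *For every $F$ with a power-law tail, Algorithm 3 satisfies*
$$\limsup_{n\to\infty}\frac{regret(n)}{R^*(n)}<2 .$$
*For $\gamma\ne12/5$, the left side is at most $\rho=[(1+\gamma)a^\gamma b]^{1/(1+\gamma)}$, with the constants of Rule I if $\gamma<12/5$ and of Rule II if $\gamma>12/5$.*

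*Example 1 (continued).* For the uniform distribution on $[0,1]$, we have $R^*(n)\sim\sqrt n$, and Algorithm 3 has regret at most $(\sqrt2+o(1))\sqrt n$. The bound stated in [6], with the tail known, is $4.1\sqrt n+1$.

*Remark 1.* A predetermined sample size $N$ has regret $mN+(n-N)EX_{1:N}$, where $EX_{1:N}\sim c\,\Gamma(1+\gamma)N^{-\gamma}$. Rule I is thus the asymptotically best such choice. Its ratio is $\Gamma(2+\gamma)^{1/(1+\gamma)}$, which grows like $\gamma/e$. A ratio bounded in $\gamma$ therefore requires adaptive stopping.

**Proof of Theorem 5:** Here constants may depend on $F$. Note that $D_0(u)\le Cu^\gamma$ on all of $(0,1]$.

*Step 1: the pilots.* Fix $\eta>0$. By Chernoff bounds, except with probability exponentially small in $\ell$, a pilot satisfies
$$|\ell^2U_{\ell:\ell^3}-1|\le\eta,\qquad|\ell\,U_{\ell^2:\ell^3}-1|\le\eta,\qquad U_{1:\ell^3}\le\eta\ell^{-2},$$
and its mean gap is within $\eta$ of $m$. Since $\ell\ge\ln^2n$, we may let $\eta=\eta_n\to0$ slowly enough that the failure probability is at most $n^{-2}$ for large $n$. Failures contribute $o(1)$ to the regret.

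On success, $\Delta_1\sim c\ell^{-2\gamma}$ and $\Delta_2\sim c\ell^{-\gamma}$ uniformly. Hence $(\hat\gamma-\gamma)\ln\ell\to0$, $\hat c\to c$ and $\hat m\to m$. The pilots use $n^{1/(2+2\gamma)+o(1)}=o(H)$ arms, and the second gives $(\hat\gamma-\gamma)\ln n\to0$. Consequently the estimates of $H$, $cH^{-\gamma}$, $p$ and $t_0$ are correct up to factors $1+o(1)$. We condition on an arbitrary sequence of successful pilot outcomes. These factors do not affect the limits below.

*Step 2: the cost of each rule.* We claim that
$$E\tau\le(a+o(1))H,\qquad EX_{1:\tau}\le(b+o(1))\,cH^{-\gamma}.\tag{7}$$
For Rule I this follows from $EX_{1:N}\sim c\,\Gamma(1+\gamma)N^{-\gamma}$.

For Rule II, let $W$ have density $we^{-w}$, and let $\xi$ be uniform on $(0,1)$ and independent of $W$. Then $(NU_{1:N},NU_{2:N})$ converges in law to $(\xi W,W)$, with all moments bounded. Since $\gamma+p=\gamma/(1-\lambda)$, for $N=\lceil tH\rceil$ the event $\{S_N\le h_N\}$ becomes $\{Y\le t\}$ in the limit, where
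$$Y=W^{1-\lambda}(1-\xi^\gamma)^{(1-\lambda)\beta}.$$

We have $E\tau\le N_1+\sum_{N\ge N_1}P(S_N>h_N)$. For $t\ge2$ the summand is at most $P(U_{2:N}>1/(CH))=O(t^{-2})$. Dominated convergence gives
$$\limsup E\tau/H\le t_0+\int_0^\infty P(Y>t)\,dt=t_0+EY .$$
Next apply Lemma 1 with $f=D_0$. Its $N$-th term is $O(N^{-\gamma-1})$ and $t_0>0$, so dominated convergence gives
$$\limsup\frac{EX_{1:\tau}}{cH^{-\gamma}}\le\int_{t_0}^\infty t^{-\gamma-1}E\bigl[(\xi W)^{\gamma+1}\mathbf 1\{Y\le t\}\bigr]dt\le\beta\,E\bigl[(\xi W)^{\gamma+1}Y^{-\gamma}\bigr].$$
The substitution $x=\xi^\gamma$ yields $EY=a_0$. As $\gamma\lambda=3/2$, it also turns the last expression into
$$\beta^2\,E[W^{5/2}]\int_0^1x^{2\beta}(1-x)^{\lambda-1}dx=b .$$
This proves (7).

By (2) and (7), the regret is at most $(1+\beta+o(1))maH$. Since $E(z-X)^+\sim zG(z)/(1+\beta)$, Theorem 1 gives
$$R^*(n)\sim[(1+\beta)m]^{\gamma/(1+\gamma)}(cn)^{1/(1+\gamma)}.$$
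The ratio of these two expressions tends to $\rho$.

*Step 3: $\rho<2$.* We prove this for Rule I when $\gamma\le12/5$ and for Rule II when $\gamma\ge12/5$. This also covers $\gamma=12/5$, where either rule may be selected.

For Rule I, $\rho$ is the $L^{1+\gamma}$ norm of a standard exponential variable, so it increases with $\gamma$. At $\gamma=12/5$ we have $\Gamma(4.4)<10.2<2^{3.4}$.

For Rule II, $\beta\le5/12$ and $\lambda\le5/8$. The inequality $\rho<2$ is equivalent to $\Psi<\ln2$, where $\Psi=\ln[(1+\gamma)(a/2)^\gamma b]$. Using $\gamma\ln(a/a_0)\le0.001$,
$$\Psi\le0.001+\ln\bigl(\tfrac23\Gamma(\tfrac92)\bigr)+\ln(1+\beta)+\gamma\ln\frac{\Gamma(3-\lambda)}2+\gamma\ln\Phi(\beta,(1-\lambda)\beta)+\ln\Phi(2\beta,\lambda).$$

Let $\psi=\Gamma'/\Gamma$. The function $\psi'$ is convex, and $\psi'(x)\le1/(x-\frac12)$ for $x>\frac12$. Taylor's formula with integral remainder gives
$$\ln\frac{\Gamma(3-\lambda)}2\le-\lambda\psi(3)+\lambda^2\Bigl(\frac{\psi'(3)}3+\frac{\psi'(3-\lambda)}6\Bigr)\le-\tfrac32\beta\,\psi(3)+\tfrac12\beta^2 .$$
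We have $\psi'(\frac32)=\pi^2/2-4$ and $\psi''(\frac32)=16-14\zeta(3)$. The tangent at $\frac32$ thus gives $\psi'(1+s)\ge1.349-0.83s$ for $s\ge0$, and so
$$\ln\Phi(x,y)=-\int_0^x\!\!\int_0^y\psi'(1+s+t)\,dt\,ds\le-xy\,\bigl(1.349-0.415(x+y)\bigr).$$
Also $\ln(\frac23\Gamma(\frac92))-\frac32\psi(3)=2.04827\ldots-1.38417\ldots<0.665$, and $\ln(1+\beta)\le\beta-\beta^2/2+\beta^3/3$. Therefore
$$\begin{aligned}\Psi&\le0.666+\tfrac32\beta-\tfrac12\beta^2+\tfrac13\beta^3-\beta(1-\tfrac32\beta)(1.349-0.83\beta)-3\beta^2(1.349-1.4525\beta)\\&\le0.666+0.151\beta-1.6935\beta^2+3.446\beta^3\\&\le0.666+0.151\beta-\tfrac14\beta^2\ \le\ 0.666+0.151^2\ <\ 0.69\ <\ \ln2 .\qquad\square\end{aligned}$$

The factor 2 is caused by ignorance of $\mu^*$ alone. For small $\beta$, an agent who knows $\mu^*$ stops at the first near-optimal arm, whereas an agent who does not must wait for a second one to confirm it.

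**Theorem 6.** *For $\vartheta\in[\frac12,1]$, let $F_{\beta,\vartheta}$ have $\mu^*=\vartheta$ and $G(x)=(2x)^\beta$ on $[0,\frac12]$. For every $\eta>0$ there is $\beta>0$ with the following property. For every algorithm, including one that knows $G$, there is $\vartheta$ such that under $F_{\beta,\vartheta}$,*
$$\limsup_{n\to\infty}\frac{regret(n)}{R^*(n)}\ge2-\eta .$$

**Proof:** Fix a small $\beta$. The quantity $z=z_n$ does not depend on $\vartheta$, and $R^*(n)\sim nz$. Set
$$h=z/\beta^2,\qquad\Lambda=\beta^{-1/3},\qquad\bar N=\lfloor\Lambda/G(h)\rfloor,\qquad\omega=\beta^{2\beta}/(1+\beta).$$
The equation for $z$ gives $m/G(h)\sim\omega nz$. Thus $\bar N=o(n)$, and also $\bar Nh=O(h^{1-\beta})\to0$. By (1), the regret under $F_{\beta,\vartheta}$ is at least
$$Q_n(\vartheta)=mE_\vartheta\min(\tau,\bar N)+(n-\bar N)\tfrac h2\,P_\vartheta(\tau\le\bar N,\ X_{1:\tau}>h/2).$$
The ratio $Q_n(\vartheta)/(nz)$ is bounded uniformly in $\vartheta$ and large $n$.

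Now draw $\vartheta$ uniformly from $[\frac12,1]$. Put $q=P(\tau\le\bar N,\ X_{1:\tau}>h/2)$, and let $\sigma$ be the index of the second arm with gap at most $h$. Let $\mathcal G$ be the event that
$$\vartheta\le1-h,\qquad\max_{i\le\bar N}X_i\le\tfrac12-h,\qquad\sum_{i\le\bar N}\frac h{X_i}\mathbf 1\{X_i>h\}\le1 .$$
Each summand has mean at most $G(h)\beta/(1-\beta)$. Hence $P(\mathcal G^c)\le\Lambda\beta/(1-\beta)+o(1)$.

We claim that the event $\mathcal E=\mathcal G\cap\{\tau<\min(\sigma,\bar N),\ X_{1:\tau}\le h/2\}$ satisfies
$$P(\mathcal E)\le11q/\beta.\tag{8}$$
Let $y$ be the best observed value, and let $\delta_i$ be the distances from $y$ to the other observed values. On $\mathcal E$ these other arms have $X_i>h$, so $\delta_i\ge X_i/2$. Thus $\mathcal E$ is contained in the observable event
$$\mathcal H=\Bigl\{\tau\le\bar N,\quad\tfrac12-\tfrac h2\le y\le1-h,\quad0<\delta_i\le\tfrac12-h\ \text{ for all }i,\quad\sum_i\frac h{\delta_i}\le2\Bigr\}.$$
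The algorithm's decisions depend only on the observations, so they do not affect the posterior law of $\vartheta$. Given observations in $\mathcal H$, the posterior density of $X_{1:\tau}=\vartheta-y$ at $x\in(0,h]$ is proportional to
$$x^{\beta-1}\prod_i(x+\delta_i)^{\beta-1}\,\mathbf 1\{y+x\ge\tfrac12\}.$$
The indicator equals 1 on $(h/2,h]$. The product varies on $(0,h]$ by a factor of at most $\prod_i(1+h/\delta_i)\le e^2$. So the posterior mass of $(h/2,h]$ is at least $e^{-2}(2^\beta-1)\ge\beta/11$ times that of $(0,h/2]$. Integrating over $\mathcal H$ proves (8).

It follows that $P(\tau<\min(\sigma,\bar N))\le P(\mathcal G^c)+12q/\beta$, and hence
$$EQ_n(\vartheta)\ge mE\min(\sigma,\bar N)-m\bar NP(\mathcal G^c)+q\Bigl[\frac{(n-\bar N)h}2-\frac{12m\bar N}\beta\Bigr].$$
The bracket divided by $nz$ tends to $\beta^{-2}(\frac12-12\omega\beta^{2/3})$, which is positive for small $\beta$. Moreover, $G(h)\sigma$ converges in law to $W$, with density $we^{-w}$. Therefore
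$$\liminf_{n\to\infty}\frac{EQ_n(\vartheta)}{nz}\ge\omega\Bigl(E\min(W,\Lambda)-\frac{\beta^{1/3}}{1-\beta}\Bigr).$$
The right side tends to $EW=2$ as $\beta\to0$. Choose $\beta$ so that it exceeds $2-\eta$. Since $Q_n/(nz)$ is bounded, the reverse Fatou lemma yields a single $\vartheta$ with $\limsup Q_n(\vartheta)/(nz)\ge2-\eta$. □

## 4 Extensions

We return to the setting of Theorem 2. As there, $C$ depends only on $M,\alpha,K,\theta$.

### 4.1 Anytime Algorithm

Run Algorithm 1 afresh on consecutive epochs of lengths $2,4,8,\dots$. The resulting algorithm has no input at all. Under Assumption 1 the restarts cost only a constant factor in the leading term.

**Theorem 7.** *Under the hypotheses of Theorem 2, this algorithm has $regret(n)\le C\,(1/\epsilon^*(n)+\ln^3n)$ for all $n\ge2$.*

**Proof:** Write $B(t)=1/\epsilon^*(t)$ for real $t>0$. This function is non-decreasing, and $B(2t)\le2B(t)$ because $D$ is non-decreasing. If $\epsilon^*(t)<\epsilon\le1$, then
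$$2Lt\cdot\tfrac\epsilon2\,D(\tfrac\epsilon2)\ge t\epsilon D(\epsilon)>1 .$$
Hence $B(2Lt)\ge2B(t)$ whenever $B(t)>1$. So once $B(2^j)$ exceeds 1, it at least doubles every $d+1$ epochs.

All epochs begun by time $n$ have length at most $2n$. Their values $B(2^j)$ therefore sum to at most $4(d+1)B(n)+\log_2(2n)$. Summing the bound of Theorem 2 over these epochs proves the claim. □

### 4.2 Non-retainable Arms

Now an arm is lost as soon as a different one is pulled. Replace step 4 of Algorithm 1 by the following: sample new arms until one has value at least $V_\tau(3)$, and keep that arm.

**Theorem 8.** *Under the hypotheses of Theorem 2, the modified algorithm has $regret(n)\le C\,(1/\epsilon^*(n)+\ln^2n)$. With restarts, it satisfies the bound of Theorem 7.*

**Proof:** By the stopping condition, the accepted arm has gap at most $X_{3:\tau}\le X_{1:\tau}+e^{\sqrt3}\tau/n$. By (5) and (6), the initial sample and the accepted arm together cost at most $C(B+N_0)$.

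Given the initial sample, the waiting time has mean at most $1/U_{3:\tau}$. Since $EU_{3:N}^{-2}=N(N-1)/2$, the Cauchy–Schwarz inequality and (4) give
$$E\frac1{U_{3:\tau}}\le\sum_{N\in\mathcal N}N\sqrt{P(\tau=N)}\le N_0+4B+C\sum_{N\in\mathcal N,\,N\ge2B}\frac{B^2}N\le N_0+CB .$$
This proves the first claim. The proof of Theorem 7 then applies unchanged. □

*Remark 2.* If $D$ is known, take $\tau=\lceil B\rceil+2$ instead. The mean waiting time is at most $\tau$, and $nEX_{3:\tau}=O(B)$ by (3). The regret is then $O(1/\epsilon^*(n))$ under Assumption 1 alone. This removes the power of $\ln n$ from Theorem 4 of [6], under that theorem's own hypotheses.

## 5 Conclusion and Discussion

The spacings between the best observed values can replace the tail bound required in [6]. They give the same order of regret under Assumption 2 with $\theta<1$, and this range of $\theta$ cannot be enlarged. They give the optimal order for all distributions with increasing hazard rate. Over power-law tails, the worst-case asymptotic price of not knowing the distribution is exactly a factor of 2.

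We have not determined the best ratio for each individual $\beta$, and we do not claim that $\rho$ is optimal in that sense. We also leave open whether the factor 2 extends to all regularly varying tails, and what the optimal constants are for an unknown horizon or non-retainable arms.
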